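# Tight Running Time of Pareto Optimization with Recombination for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for at most $k$ out of $n$ items that maximize a monotone function $f$. The evolutionary algorithm PORSS, which combines Pareto optimization with one-point or uniform recombination, is known to reach the ratio $1-e^{-\gamma_{\min}}$ in $O(k^3n)$ expected iterations, where $\gamma_{\min}$ is the submodularity ratio of $f$. In this paper, we determine its worst-case running time. For both operators, all $2\le k\le n$ and all $\gamma\in(0,1]$, we prove that the unmodified algorithm reaches the same ratio on every monotone $f$ with $\gamma_{\min}\ge\gamma$ in
$$O\big(k^2n\cdot\min\{k,\ 1+\log_k(1/\gamma)\}\big)$$
expected iterations. This saves a factor of $k$ whenever $1/\gamma$ is polynomially bounded in $k$. We also prove a matching lower bound for both operators and every $\gamma$, provided that $k$ is sufficiently large and $n\ge k^{16}/\gamma$. For $\gamma=1$ the hard instance is submodular, and the mutation-only algorithm POSS reaches the ratio on it faster by a factor of $\Omega(k)$.

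## Introduction

Subset selection is the problem of maximizing a set function $f$ over the subsets of at most $k$ out of $n$ items. It includes maximum coverage, sparse regression and unsupervised feature selection. For monotone $f$, the greedy algorithm has approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio (Das and Kempe 2011). In general, polynomially many evaluations cannot give a better ratio (Nemhauser and Wolsey 1978; Harshaw et al. 2019).

Pareto optimization treats the subset size as a second objective and evolves a population of non-dominated subsets (Friedrich and Neumann 2015). Its mutation-only version POSS reaches the greedy ratio in $O(k^2n)$ expected iterations (Qian, Yu, and Zhou 2015). Qian, Bian, and Feng (2020) added recombination to obtain PORSS, which performs better in their experiments. Their main theorem gives the same ratio, and its proof bounds the expected number of iterations by $O(k^3n)$. As the ratio is optimal, the running time is the part of this theorem that can be improved.

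Later work has mostly concerned mutation-only algorithms. Closest to this paper, Crawford (2021) showed that a version of POSS has expected ratio $(1-\epsilon)(1-e^{-\gamma})$ after $O(kn\log(1/\epsilon))$ iterations. With biased parent selection, she obtained a slightly weaker expected ratio in $O(n\log(1/\epsilon))$ iterations, the cost of stochastic greedy (Mirzasoleiman et al. 2015). Neumann and Witt (2023) used sliding window selection to reach the exact ratio $1-1/e$ for submodular functions in $O(kn\log n)$ iterations with high probability. These results give up some of the ratio or change the selection rule, and none of them covers recombination. We know of no better published upper bound for PORSS, and of no lower bound on the time it needs to reach its guarantee.

In this paper, we prove matching bounds for PORSS itself. Let
$$\Lambda(k,\gamma)=\min\{k,\ 1+\log_k(1/\gamma)\}.$$
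Theorem 1 shows that $O(k^2n\Lambda(k,\gamma))$ expected iterations suffice on every monotone function with submodularity ratio at least $\gamma$, with no loss in the approximation ratio. Theorem 2 shows that this order is attained for both operators when $k$ is sufficiently large and $n\ge k^{16}/\gamma$. In this range, the worst-case time is therefore $\Theta(k^2n)$ for submodular functions, and it reaches the order $k^3n$ only for $\gamma=k^{-\Omega(k)}$.

The upper bound uses the idea, due to Mirzasoleiman et al. (2015) and Crawford (2021), of counting progress from every item of an optimal solution. Those analyses follow one growing solution. We instead use a potential over all subset sizes, similar in form to a weighted hypervolume (Zitzler, Brockhoff, and Thiele 2007).

The lower bounds add to what is known about recombination. It can help multi-objective algorithms (Doerr and Qu 2023), and it can be harmful on specially built single-objective functions (Richter, Wright, and Paxton 2008). We show that applying it in every iteration can cost a factor of $k$ even for approximating a monotone submodular function.

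## Subset Selection

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. We identify subsets with bit strings. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $a^+$ for $\max\{a,0\}$. The function $f$ is submodular if the marginal gain $f(S+v)-f(S)$ of an item $v\notin S$ never increases when another item is added to $S$.

**Definition 1 (Subset Selection).** *Given $f$ and a budget $2\le k\le n$, maximize $f(S)$ subject to $|S|\le k$. The optimal value is denoted by $\mathrm{OPT}$ and assumed to be positive.*

**Definition 2 (Submodularity Ratio (Das and Kempe 2011)).** *Let $\gamma_{\min}$ be the largest $\gamma\le1$ such that*
$$\sum_{v\in T}\big(f(X+v)-f(X)\big)\ge\gamma\big(f(X\cup T)-f(X)\big)\tag{1}$$
*for all disjoint $X,T\subseteq V$ with $|X|\le k-1$ and $|T|\le k$.*

This is the parameter $\min_{|x|=k-1}\gamma_{x,k}$ of Qian, Bian, and Feng (2020). It equals 1 for submodular $f$.

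## The PORSS Algorithm

A set $x$ *weakly dominates* $y$ if $|x|\le|y|$ and $f(x)\ge f(y)$. It *dominates* $y$ if, in addition, one of these inequalities is strict. PORSS starts with the population $P=\{\emptyset\}$ and repeats the following iteration.

1. Draw two *parents* from $P$, independently and uniformly.
2. Recombine them into two *children*. One-point recombination draws a cut $i\in\{1,\dots,n\}$ uniformly and swaps the first $i$ bits. Uniform recombination swaps each bit independently with probability $1/2$.
3. Turn each child into an *offspring* by flipping each bit independently with probability $1/n$.
4. Process the two offspring in turn. Discard an offspring if it has at least $2k$ items or is dominated by a member of $P$. Otherwise *accept* it: remove the members it weakly dominates, and insert it.

POSS draws one parent and omits step 2.

The population always contains $\emptyset$ and has at most one member of each size, so $|P|\le2k$. Larger members have larger values. Once an offspring with fewer than $2k$ items has been generated, $P$ contains a set weakly dominating it at all later times.

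Let $\tau$ be the number of iterations until $P$ contains a set $x$ with
$$|x|\le k\quad\text{and}\quad f(x)\ge(1-e^{-\gamma_{\min}})\cdot\mathrm{OPT}.$$

### Influence of Recombination

Recombination may destroy a good parent. It cannot do so when the same parent is drawn twice, and the upper bound needs only this case.

**Lemma 1.** *For $x\in P$ and $v\notin x$, let $E_{x,v}$ be the event that both parents are $x$ and the mutation of the first child flips exactly $v$. These events are disjoint, $E_{x,v}$ generates $x+v$, and each has probability at least $p=1/(4ek^2n)$.*

*Proof.* Both children of two copies of $x$ equal $x$. The probability is $|P|^{-2}\cdot\frac1n(1-\frac1n)^{n-1}\ge p$. Different pairs $(x,v)$ prescribe different parents or different flips. □

The lower bounds will show that, in the worst case, all other pairs of parents together give no asymptotic speed-up.

## Theoretical Analysis

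We first prove the upper bound. Write $\gamma=\gamma_{\min}>0$, and fix an optimal set $O^*$ with exactly $k$ items. Let $\mu=-\ln(1-\gamma/k)$. For $|x|\le k$, define
$$g(x)=\min\Big\{2k,\ \frac1\mu\ln\frac{\mathrm{OPT}}{\mathrm{OPT}-f(x)}\Big\},$$
where $g(x)=2k$ if $f(x)=\mathrm{OPT}$. On this scale, a greedy step gains at least one unit.

**Lemma 2.** *Let $|x|<k$ and $g(x)\le k$. The gains $a_{x,v}=g(x+v)-g(x)$ are nonnegative, and $\sum_{v\in O^*}a_{x,v}\ge k$.*

*Proof.* Monotonicity gives $a_{x,v}\ge0$. If $g(x+v)=2k$ for some $v\in O^*$, that gain alone is at least $k$. Otherwise $a_{x,v}=-\ln(1-r_v)/\mu$, where
$$r_v=\frac{f(x+v)-f(x)}{\mathrm{OPT}-f(x)}.$$
By Eq. (1) with $T=O^*\setminus x$, the average of $r_v$ over $O^*$ is at least $\gamma/k$. Jensen's inequality gives the claim. □

Let $\epsilon=\gamma/2$. Since $-\ln(1-y)\ge y/(1-y/2)$ for $0\le y<1$, we have $\mu(k-\epsilon)\ge\gamma$. It therefore suffices to find $x$ with $|x|\le k$ and $g(x)\ge k-\epsilon$.

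For each *level* $0\le j\le k$, let $x_j$ be the largest member of $P$ with at most $j$ items, and let $G_j=g(x_j)$. The value $G_j$ is nondecreasing in $j$ and in time. Put $\lambda=2\ln k$ and $\theta=\lambda/k$, and define
$$s_j=(G_j-j+\epsilon)^+,\qquad w_j=e^{\theta(j+G_j)},\qquad\Phi=\sum_{j=0}^kw_js_j^2 .$$
Here $s_j$ measures how far level $j$ is ahead of schedule. Each term of $\Phi$ is a nondecreasing function of its $G_j$, so $\Phi$ never decreases. Moreover,
$$\epsilon^2\le\Phi\le(k+1)\,k^6\,(2k+1)^2\le k^{13}.\tag{2}$$

**Lemma 3.** *If $G_k<k-\epsilon$, then one iteration increases $\ln\Phi$ by at least $p\ln k/16$ in expectation.*

*Proof.* Take $x\in P$ with $|x|<k$, and $v\in O^*$. Suppose we replace $G_{j+1}$ by $\max\{G_{j+1},G_j+a_{x,v}\}$ for every $j<k$ with $x_j=x$. Let $\delta_{x,v}\Phi$ be the resulting increase of $\Phi$. It is zero if $v\in x$. Otherwise, the event $E_{x,v}$ causes at least this increase. By Lemma 1, it suffices to prove
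$$\Sigma:=\sum_{x,v}\ln(1+\delta_{x,v})\ge\frac{\ln k}{16}.$$

For $0\le j<k$, define
$$z_j=\frac{k\,w_{j+1}(s_j^2-s_{j+1}^2)^+}{\Phi},\qquad Z=\sum_{j<k}z_j,\qquad\beta=\max_{j<k}\sqrt{\frac{w_{j+1}s_j^2}{\Phi}}.$$
We have $s_k=0$ and $w_{j+1}\ge e^\theta w_j$. Dropping the positive parts gives $Z\ge k(e^\theta-1)\ge\lambda$. Because the weights increase, telescoping from any level $i<k$ gives $Z\ge kw_{i+1}s_i^2/\Phi$. Hence
$$Z\ge\lambda\qquad\text{and}\qquad Z\ge k\beta^2.\tag{3}$$

Call a level $j<k$ *inner* if $x_{j+1}=x_j$ and $s_{j+1}>0$. Call it *outer* if it is not inner and $z_j>0$. An outer level $j$ is the last level with positive $s_j$ among those sharing the member $x_j$. Thus different outer levels have different members. One of the two kinds contributes at least $Z/2$ to $Z$.

*Case 1: the inner levels contribute at least $Z/2$.* Let $j$ be inner and $x=x_j$. Then $G_{j+1}=G_j$ and $s_j=s_{j+1}+1$. Write $a=a_{x,v}$ and $\bar a=(a-1/4)^+$, so that $a\ge\bar a$ and $a^2\ge\bar a$. The replacement increases term $j+1$ of $\Phi$ by
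$$w_{j+1}\big(e^{\theta a}(s_{j+1}+a)^2-s_{j+1}^2\big)\ge w_{j+1}e^{\theta\bar a}\,\bar a\,(2s_{j+1}+1)=e^{\theta\bar a}\,\bar a\,\frac{z_j\Phi}{k}.$$
Let $Z_x$ be the sum of $z_j$ over the inner levels with $x_j=x$, and let $y=\bar a\min\{Z_x,\lambda\}/k$. Then $\delta_{x,v}\ge ye^y$. Since $1+ye^y\ge e^y$, we get $\ln(1+\delta_{x,v})\ge y$. By Lemma 2, the values $\bar a$ sum to at least $3k/4$ over $v\in O^*$. Therefore
$$\Sigma\ge\frac34\sum_x\min\{Z_x,\lambda\}\ge\frac34\min\Big\{\frac Z2,\lambda\Big\}\ge\frac{3\lambda}8 .$$

*Case 2: the outer levels contribute at least $Z/2$.* Let $j$ be outer, $x=x_j$, and $c_v=(s_j-1+a_{x,v})^+$. As $s_j>0$, the replacement raises $s_{j+1}$ to at least $c_v$, so
$$\delta_{x,v}\ge w_{j+1}(c_v^2-s_{j+1}^2)^+/\Phi .$$
Define
$$\ell_v=w_{j+1}\big(2s_jc_v-s_j^2-s_{j+1}^2\big)/\Phi .$$
Lemma 2 gives $\sum_vc_v\ge ks_j$, and hence $\sum_v\ell_v\ge z_j$. From $2s_jc_v\le s_j^2+c_v^2$ we get $\ell_v\le\delta_{x,v}$. From $s_j^2+s_{j+1}^2\ge2s_js_{j+1}$ and $(c_v-s_{j+1})^+\le\sqrt{(c_v^2-s_{j+1}^2)^+}$ we get
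$$\ell_v\le2w_{j+1}s_j(c_v-s_{j+1})^+/\Phi\le2\beta\sqrt{\delta_{x,v}}.$$
Since different outer levels have different members,
$$\frac Z2\le\sum_{x,v}\min\big\{\delta_{x,v},\,2\beta\sqrt{\delta_{x,v}}\big\}\le\frac{\Sigma}{\ln2}+2\beta(e^\Sigma-1).$$
In the last step, terms with $\delta\le1$ are bounded by $\ln(1+\delta)/\ln2$. For the other terms we use $\sqrt\delta\le\delta$ and $\sum\delta\le\prod(1+\delta)-1$.

One of the two summands on the right is at least $Z/4$. If it is the first, then $\Sigma\ge\lambda\ln2/4$. If it is the second, then Eq. (3) gives
$$e^\Sigma-1\ge\frac{Z}{8\beta}\ge\frac{\sqrt{k\lambda}}8\ge\frac{\sqrt k}8,$$
and concavity gives $\Sigma\ge\frac18\ln(1+\sqrt k)$. In every case $\Sigma\ge\ln k/16$. □

**Theorem 1.** *For $2\le k\le n$ and any monotone $f$ with $\gamma_{\min}>0$, PORSS with one-point or uniform recombination satisfies*
$$\mathbb E[\tau]\le960e\,k^2n\,\Lambda(k,\gamma_{\min}).$$

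*Proof.* We use the additive drift theorem (He and Yao 2001). It states that if a process in an interval of length $D$ has conditional expected increase at least $d>0$ in each step before a stopping time, then that time has expectation at most $D/d$. By Eq. (2) and Lemma 3,
$$\mathbb E[\tau]\le\frac{16\,(13\ln k+2\ln(2/\gamma))}{p\ln k}\le\frac{240}p\Big(1+\log_k\frac1\gamma\Big).$$

The argument of Qian, Bian, and Feng (2020) gives a second bound. Let $j$ be the largest level with $G_j\ge j$. While $G_k<k-\epsilon$, Lemma 2 provides an item with $a_{x_j,v}\ge1$, so $j$ increases with probability at least $p$. Thus $\mathbb E[\tau]\le k/p$. The smaller of the two bounds proves the theorem. □

Next, we show with two examples that Theorem 1 is tight. Both contain a set $Q$ of $k$ *rare* items. The first example is submodular and accounts for the factor $k^2n$.

**Definition 3.** *Let $n\ge k^{16}$. From left to right, the bit positions form the following blocks:*

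- *the $k$ rare items $Q$;*
- *a buffer $B$ of $\lceil n/k^3\rceil$ items;*
- *the tags, divided into classes $H_{j,i}$ ($0\le j\le k$, $1\le i\le k^6$) of $\lfloor n/(4k^7)\rfloor$ items each;*
- *unused items;*
- *the last $\lceil n/k\rceil$ items, called markers.*

*Fix a map $h:2^Q\to\{1,\dots,k^6\}$. A set $S$ is* matched *if it has exactly one tag, and this tag lies in $H_{|S\cap Q|,\,h(S\cap Q)}$. Let $\chi\in\{0,1\}$ indicate whether $S$ has a marker. Let $t$ be its number of tags, capped at 2, and let $r=|S\cap Q|+\chi$ be its* rank. *With $C=k^3$ and $\phi(i)=4\sum_{j=0}^{i-1}(k+3-j)$, define*
$$f_h(S)=C\big(r+2\min\{t,1\}\big)+\phi(r+t)+b,\qquad b=\begin{cases}2-\chi&\text{if $S$ is matched,}\\ \chi&\text{if }t=2,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.** *For sufficiently large $k$ and $n\ge k^{16}$, every $f_h$ is monotone and submodular. For each of the two operators, there is an $h$ such that $\mathbb E[\tau]=\Omega(k^2n)$ on $f_h$.*

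The tags act as checksums. A new rare item almost always spoils the checksum, so it is accepted only on top of a nearly largest member of the population. Such a child arises with probability $O(1/k^2)$; the markers ensure this for one-point recombination. Each of $\Omega(k)$ rare items then takes $\Omega(kn)$ iterations to collect.

The second example accounts for the factor $\Lambda$.

**Definition 4.** *Let $3\le L\le k-2$, $n\ge4^Lk^{16}$ and $N=2^Lk^5$. From left to right, the bit positions form the following blocks:*

- *classes $D_1,\dots,D_{L-1}$ of $N$ items each;*
- *at least $n/3$ fillers;*
- *the rare items $Q=\{q_0,\dots,q_{k-1}\}$;*
- *at least $n/3$ further fillers;*
- *classes $R_1,\dots,R_L$ of $N$ items each.*

*The following sets have a* type *and a* score *$\rho$.*

| Type | Contents | Size | Score |
|---|---|---|---|
| $K_0$ | none | $0$ | $3k$ |
| $K_i$, $1\le i\le L$ | one item from each of $D_1,\dots,D_{i-1},R_i$ | $i$ | $(3k)^{i+1}$ |
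| $J_i$, $0\le i\le L$ | a set of type $K_i$, and $q_i$ | $i+1$ | $k(3k)^{i+1}$ |
| $J'_i$, $1\le i<L$ | one item from each of $D_1,\dots,D_i$, and $q_i$ | $i+1$ | $2k(3k)^{i+1}$ |

*The score of any other set is its number of fillers, capped at $2k$. Let $\eta=\frac14(3k)^{-L-2}$. Let $\psi(a)=k(a-1)^+$ for $a<k$, and $\psi(k)=k/\eta-k-1$. Define*
$$f_L(S)=|S|+\eta\big(\rho(S)-3k\big)+\psi(|S\cap Q|).$$

**Lemma 5.** *For sufficiently large $k$, the function $f_L$ is monotone and has $\gamma_{\min}\ge\eta$. For both operators, $\mathbb E[\tau]=\Omega(Lk^2n)$ on $f_L$, with a constant independent of $L$.*

Here the population moves through the types $K_1,\dots,K_L$. To leave $K_i$, it must wait $\Omega(k^2n)$ iterations for the single item $q_i$. It then exchanges $q_i$ for a common item before a second rare item appears. The full proofs of Lemmas 4 and 5 are in the supplementary material.

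**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$, $\gamma\in(0,1]$ and $n\ge k^{16}/\gamma$, and for each of the two operators, some monotone $f$ with $\gamma_{\min}\ge\gamma$ has*
$$\mathbb E[\tau]\ge c\,k^2n\,\Lambda(k,\gamma).$$
*For $\gamma=1$, the function can be chosen submodular.*

*Proof.* Let $L=\min\{k-2,\lfloor\frac14\log_k(1/\gamma)\rfloor\}$. If $L<3$, then $\Lambda(k,\gamma)<13$ and Lemma 4 suffices. Otherwise $L=\Omega(\Lambda(k,\gamma))$ and $\gamma\le k^{-4L}$. For large $k$, this gives $\gamma\le\eta$ and $4^L\le1/\gamma$, so Lemma 5 applies. □

**Remark 1.** *The proof of Theorem 1 gives $\mathbb E[\tau]\le240\Lambda/p$ whenever $p$ bounds from below the probabilities of disjoint events generating the sets $x+v$. For POSS one may take $p=1/(2ekn)$. For PORSS with step 2 skipped with probability $1/2$, one may take $p=1/(4ekn)$. On the submodular instance of Lemma 4, both algorithms therefore reach the ratio faster than PORSS by a factor of $\Omega(k)$.*

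## Conclusion

We have shown that PORSS reaches the ratio $1-e^{-\gamma_{\min}}$ in $O(k^2n\Lambda(k,\gamma))$ expected iterations on monotone functions with $\gamma_{\min}\ge\gamma$. For large $k$ and $n\ge k^{16}/\gamma$, this is the exact worst-case order under both operators. We have not optimized the exponent 16, and whether the bound is tight for smaller $n$ remains open.

## Supplementary Material

Throughout, $k$ is sufficiently large, and all implied constants are absolute.

### Proof of Lemma 4

**Properties of $f_h$.** On $\{0,\dots,k+3\}$, the increments of $\phi$ are at least 4 and decrease by 4 in each step. Also $0\le b\le2$ and $\phi+b<C$. Thus values are ordered first by $r+2\min\{t,1\}$.

Call an item $u\notin S$ *active* for $S$ if adding it increases $r+t$. An inactive item does not change the value, and it stays inactive for supersets of $S$. An active item increases $\phi$ by at least 4 and decreases $b$ by at most 2. Hence $f_h$ is monotone.

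For submodularity, compare the gain of $u$ at $S$ with its gain at $S+u'$. If $u$ is inactive for $S+u'$, the latter gain is zero. If $u'$ is inactive for $S$, the two gains are equal. Otherwise, the gain in $\phi$ drops by 4, the gain in $b$ rises by at most 4, and the gain in the first term of $f_h$ does not rise. Hence $f_h$ is submodular, and $\gamma_{\min}=1$.

For $A\subseteq Q$ with $|A|=m\le k/2+1$, call the following sets *standard* for $A$:

- the empty set;
- for $0\le j\le m$, any matched set made of $j$ items of $A$ and one tag;
- any matched set made of $A$, one marker and one tag;
- any set made of $A$, one marker and two tags.

These forms have the sizes $0,1,\dots,m+3$. The value of a standard set depends only on its size and increases strictly with it.

**Claim.** *(a) Every non-standard set $S$ with $S\cap Q\subseteq A$ is dominated by a standard set.*

*(b) Let $v\in Q\setminus A$, and let $S$ be unmatched with $v\in S\cap Q\subseteq A+v$. Then $S$ is dominated by a standard set, unless one of the following holds:*

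- *(I) $S$ contains $A+v$, a marker and a tag;*
- *(II) $S$ consists of $m$ rare items, one marker and two tags.*

*Proof.* (a) A set of size $s\ge1$ has $r+2\min\{t,1\}\le s+1$, with equality exactly when it has one tag and rank $s-1$. For $s\le m+2$, such sets differ in value only through $b$, and the standard ones are exactly those with the largest $b$. The largest value at any size requires $r=m+1$ and $t=2$. Such a set is standard if its size is $m+3$, and is dominated otherwise.

(b) We have $1\le r\le m+2$. If $t=0$, the standard set of size $r$ dominates $S$. If $t\ge1$ and $r=m+2$, then (I) holds. If $t=1$ and $r\le m+1$, the standard set of size $r+1$ dominates $S$, because it has $b\ge1$. If $t=2$ and $r\le m$, the standard set of size $r+2$ dominates $S$. If $t=2$ and $r=m+1$, the standard set of size $m+3$ dominates $S$ unless (II) holds. □

**Phases of the run.** Choose $h$ uniformly at random. We maintain a set $A\subseteq Q$, initially empty, and write $m=|A|$. There are three kinds of phases.

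- In a *settled* phase, $P$ consists of one standard set of each size $0,\dots,m+3$.
- In an *excursion*, $P$ is as above, except that its largest member has form (II) for some $v\notin A$.
- A *rebuilding* phase starts at time 0, and whenever a set of form (I) is accepted in one of the other two phases. In the latter case, $v$ is added to $A$ at the end of that iteration. The phase lasts until $P$ is settled.

A *probe* is an offspring, generated outside rebuilding, that has a rare item outside $A$. We define five failures:

1. Two rare bits are flipped in one iteration.
2. A rare bit is flipped during an excursion or during rebuilding.
3. A set containing a buffer item is accepted.
4. A probe is matched.
5. A probe is created by a mutation that flips more than $\log_2k$ non-rare bits.

We stop the run at the first failure, when $m\ge k/2$, or after $ck^2n$ iterations, where $c\le1$ is a small constant. All counts below refer to the stopped run.

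By the Claim, the three phases cover the stopped run. A settled phase ends only when a probe of form (I) or (II) is accepted. An excursion ends by returning to a settled phase or by accepting a probe of form (I). During rebuilding, all rare items in $P$ belong to $A$.

**Excursions are short.** Draw the member of size $m+2$ twice, and let the mutation add exactly one tag. As there are at least $n/5$ tags, this has probability $\Omega(k^{-2})$. The offspring is standard and replaces the largest member, which ends the excursion.

Each excursion begins with a flip of a rare bit, and the expected number of these flips is at most $2k^3$. Excursions therefore take $O(k^5)$ iterations in total in expectation. The expected number of probes is also $O(k^5)$.

**Rebuilding is short.** We first show that each iteration of rebuilding produces the child $A$ with probability $\Omega(k^{-5})$. For $A=\emptyset$, it suffices to draw $\emptyset$ twice.

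Otherwise, the phase began with a probe of form (I). Its parents had at most three non-rare items each, so the probe had at most $\ell=6+\lfloor\log_2k\rfloor$ non-rare items. Some member $y$ of $P$ weakly dominates this probe. Comparing values and sizes shows that $y$ contains $A$ and has at most $\ell$ further items.

For one-point recombination, pair $y$ with $\emptyset$ and cut inside $B$. Since $y$ has no buffer item, one child is $A$. Such a cut has probability at least $k^{-3}$.

For uniform recombination, consider the members of sizes $m,m-1,\dots,0$, in this order. They were standard for the previous $A$ and have no marker, so by Claim (a) they remain standard. Their tags lie in different classes. Among the first $\ell+1$ of them, or among all of them if there are fewer, one shares no non-rare item with $y$. Its Hamming distance from $y$ is at most $2\ell+2$. Recombining it with $y$ gives the child $A$ with probability at least $2^{-2\ell-2}\ge k^{-3}$.

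In both cases the required parents are drawn with probability at least $1/(4k^2)$, which proves the bound $\Omega(k^{-5})$.

At most three standard forms are missing, namely those containing all of $A$ and a tag. Mutation turns the child $A$ into any given one of them with probability $\Omega(k^{-7}\cdot k^{-1})$. By Claim (a), a form stays in $P$ once it has been generated, and $P$ is settled when all forms are present. Each rebuilding phase thus takes $O(k^{13})$ expected iterations, and all of them together take $O(k^{14})$.

**Failures are unlikely.** Failure 1 has probability at most $k^2n(2k/n)^2=o(1)$. Failure 2 has probability $O(k^{14})\cdot2k/n=O(1/k)$.

For failure 3, call an offspring *improving* if it has fewer than $2k$ items and no member of $P$ weakly dominates it at the start of the iteration. There are $O(k^2)$ possible pairs of size and value, and each can be improving in at most one iteration. So the run has $O(k^2)$ improving offspring.

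Suppose $P$ contains no buffer item, and let $u\in B$. If an offspring $S\ni u$ can be accepted, then $S-u$ is improving, since it has the same value and smaller size. From any child, mutation produces $S-u$ with $n-1$ times the probability of $S$. Summing over $u$, $S$ and the iterations, failure 3 has probability at most $O(k^2)\,|B|/(n-1)=O(1/k)$.

For failure 4, reveal $h$ gradually. Reveal its values on the subsets of $A$, and for each probe reveal only whether it is matched. Consider the $i$-th probe, and let $R\not\subseteq A$ be its set of rare items. Every earlier offspring with rare part $R$ was an unmatched probe. Given the history, $h(R)$ is therefore uniform on at least $k^6-i+1$ values. Hence the probability that one of the first $k^{11/2}$ probes is matched is $O(k^{-1/2})$. By Markov's inequality, the probability that there are more probes is also $O(k^{-1/2})$.

For failure 5, note that being a probe does not depend on the flips of non-rare bits. The probability is at most $O(k^5)/\lceil\log_2k\rceil!=o(1)$.

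**Settled phases are long.** Suppose a settled iteration with $m\ge k/4$ accepts a probe without failure. Then the mutation flipped exactly one rare bit, the child had at least $m-1$ items of $A$, and the probe has a marker. We show that the conditions on the child and the marker hold together with probability $O(k^{-2})$. Note that $|P|=m+4$.

For uniform recombination, let $d$ be the larger of the numbers of items of $A$ that the two parents lack. Each of these $d$ items is absent from the child with probability at least $1/2$, independently. The child therefore lacks at most one of them with probability at most $(d+1)2^{-d}$. At most three members have any given number of rare items, so at most $9(2d+1)$ ordered pairs of parents have a given $d$. The total probability is at most
$$\frac1{m^2}\sum_{d\ge0}9(2d+1)(d+1)2^{-d}=O(k^{-2}).$$

For one-point recombination, the cut lies inside $Q$ with probability at most $k/n$. Otherwise, the parent supplying the prefix must be one of the four members with at least $m-1$ rare items. To obtain a marker, the other parent must be one of the two members that have one, or the cut or a flip must fall among the markers. The total probability is at most
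$$\frac kn+\frac4m\Big(\frac2m+\frac2k+\frac2k\Big)=O(k^{-2}).$$

Independently of these events, the mutation flips a rare bit with probability at most $k/n$. Thus such an iteration accepts a probe without failure with probability $O(1/(kn))$.

Reaching $m\ge k/2$ requires at least $k/4-1$ of these acceptances. Their expected number in the stopped run is $O(ck)$. For small enough $c$, Markov's inequality shows that $m$ reaches $k/2$ with probability at most $1/4$.

While $m<k/2$, every member has rank at most $m+2$. Its value is therefore less than $C(k/2+5)<(1-1/e)Ck$, whereas $\mathrm{OPT}\ge f_h(Q)\ge Ck$. Hence $\tau\ge ck^2n$ with probability at least $3/4-o(1)$ over $h$ and the run. Some fixed $h$ then has $\mathbb E[\tau]\ge ck^2n/2$. □

### Proof of Lemma 5

**Properties of $f_L$.** Write $f=f_L$. The values of $\eta\rho$ lie in $[0,1/4]$. Thus every marginal gain is at least $3/4$, and $f$ is monotone. Also $f(\emptyset)=0$.

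We verify Eq. (1) with $\gamma=\eta$. If $Q\not\subseteq X\cup T$, the left side is at least $3|T|/4$ and the joint gain is at most $(k+2)|T|$, which suffices. If $Q\subseteq X\cup T$, the joint gain is at most $k+1/4+\psi(k)\le k/\eta$. It remains to show that the left side is at least $k$.

- If $X$ contains a rare item, then $T$ contains another, because $|X|<k$. The gain of that item exceeds $k$.
- Otherwise $T=Q$, and we need $\sum_{q\in Q}\rho(X+q)\ge k\rho(X)$. If $X$ has type $K_i$, the term for $q_i$ alone equals $k\rho(X)$. If $X$ has no type, every term is at least $\rho(X)$.

Hence $\gamma_{\min}\ge\eta$.

Since $\mathrm{OPT}\ge f(Q)\ge k/\eta-2$, the target value is at least
$$(\eta-\eta^2/2)(k/\eta-2)\ge k-k\eta/2-2\eta>k-2k\eta .$$
All sets with a type have size less than $k$. A set of size at most $k$ with at most one rare item therefore has value at most $k-2k\eta$. So reaching the target requires a set with two rare items.

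Among sets with at most one rare item, a larger set always has a larger value. Domination thus acts only between sets of equal size, and it is decided by the score.

**Phases of the run.** The population is in *stage $i$* if it consists of one set of each type $K_0,\dots,K_i$ and one set of fillers of each size $i+1,\dots,2k-1$. The *start-up* lasts until stage 0 is reached. *Transition 0* lasts from then until stage 1 is reached. For $i\ge1$, *transition $i$* lasts from the end of stage $i$ until stage $i+1$ is reached.

Let $N'\le3kN$ be the number of non-filler items. We define three failures:

1. Two non-filler bits are flipped in one iteration.
2. A non-filler bit is flipped during start-up.
3. A rare bit is flipped during a transition.

We stop the run at the first failure, at stage $L$, or after $cLk^2n$ iterations, where $c\le1$ is a small constant. Failure 1 has probability at most
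$$k^3n(2N'/n)^2\le36\cdot4^Lk^{15}/n=O(1/k).$$

During start-up, all members consist of fillers. The smallest missing size is generated with probability $\Omega(k^{-2})$ per iteration, by drawing the member one size smaller twice and adding a filler. Start-up thus takes $O(k^3)$ expected iterations, and failure 2 has probability $O(k^3N'/n)=o(1)$.

After start-up, a set without a type is accepted only if it consists of fillers and replaces such a set. Also, type $K_j$ has the highest score among the sets of size $j$. It remains to track the sets with a type.

**Transitions.** In transition 0, no rare item appears and an offspring has at most one non-filler item. The only new type available is $K_1$. It is generated with probability $\Omega(N/(k^2n))$ per iteration, by drawing $\emptyset$ twice and adding an item of $R_1$.

In stage $i$ with $1\le i<L$, all non-filler items of $P$ lie in $D_1,\dots,D_{i-1},R_1,\dots,R_i$. Every type of size greater than $i$, other than $J_i$, needs two non-filler items outside these classes. The stage therefore ends only when a set of type $J_i$ is generated.

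In transition $i$, the only rare item is $q_i$. The other non-filler items of $P$ lie in $D_1,\dots,D_i,R_1,\dots,R_i$. A type of size greater than $i+1$ needs either another rare item or items from two further classes, so it cannot appear. Only the member of size $i+1$ changes its type, upward in the order $J_i,J'_i,K_{i+1}$. Each of the two steps can be made as follows.

- Recombine the set of type $J_i$ with $\emptyset$ so that it loses only its item of $R_i$. Then add an item of $D_i$ by mutation.
- Recombine the set of type $J'_i$ with $\emptyset$ so that it loses only $q_i$. Then add an item of $R_{i+1}$ by mutation.

One-point recombination produces the required child with probability at least $1/3$, by a cut in the right or the left filler block, respectively. Uniform recombination produces it with probability at least $2^{-L}$. Each step therefore succeeds with probability at least
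$$\frac1{4k^2}\cdot2^{-L}\cdot\frac N{en}=\Omega(k^3/n).$$
All transitions together take $O(n/k^2)$ expected iterations. Failure 3 thus has probability $O(n/k^2)\cdot2k/n=O(1/k)$.

In particular, no member has two rare items before the run is stopped.

**Stages are long.** Let $2\le i<L$. To generate type $J_i$ without failure, the mutation must flip $q_i$ and no other non-filler bit. In addition, either the child has type $K_i$, or the mutation removes a filler from it. The latter has probability at most $4k/n$.

We bound the probability that a given child has type $K_i$. We have $|P|=2k$, and only the member $x$ of type $K_i$ contains an item of $D_{i-1}$ or of $R_i$. So $x$ must be a parent.

For one-point recombination, the child must inherit both of these items. Either both parents are $x$, or the cut lies in one of the classes at the two ends of the string. The probability is at most $1/(4k^2)+N'/n=O(k^{-2})$.

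For uniform recombination, consider the other parent. If it has type $K_j$, it misses at least $i-j$ of the required classes, so the child has type $K_i$ with probability at most $2^{-(i-j)}$. If it consists of $s$ fillers, the child must inherit none of them, which has probability $2^{-s}$. Summing over the other parent and the two orders gives at most $2(2+1)/(4k^2)=O(k^{-2})$.

Independently, $q_i$ is flipped with probability $1/n$. Hence an iteration ends stage $i$ without failure with probability $O(1/(k^2n))$.

Reaching stage $L$ requires $L-2\ge L/3$ such iterations, and their expected number in the stopped run is $O(cL)$. For small enough $c$, Markov's inequality shows that stage $L$ is reached with probability at most $1/4$. Therefore $\tau\ge cLk^2n$ with probability at least $3/4-o(1)$, and $\mathbb E[\tau]=\Omega(Lk^2n)$. □
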